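\documentclass[a4paper,11pt]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{mathpazo,amsmath,amssymb,amsthm,booktabs,hyperref}
\usepackage[a4paper,lmargin=3cm,rmargin=2cm,tmargin=2.5cm,bmargin=2.5cm]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\lh}{\lambda_{\mathrm h}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spr}{spr}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator*{\argmin}{argmin}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{algorithm}[theorem]{Algorithm}
\newtheorem{problem}[theorem]{Problem}
\newtheorem{remark}[theorem]{Remark}

\title{How much can proximal terms accelerate the Alternating Minimization Algorithm?}
\author{Claude}
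\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.} The Proximal AMA method of Bitterlich, Bo\c{t}, Csetnek and Wanka adds to Tseng's Alternating Minimization Algorithm (AMA) proximal terms induced by nonincreasing positive semidefinite metrics. It has been observed to need fewer iterations than AMA, and we ask how large this gain can be. Consider a finite-dimensional two-block problem with linearly independent constraints, whose objective is $C^2$ near the solution with positive definite Hessian. Let $\lh$ be the harmonic mean of the eigenvalues of the dual Hessian. We prove that, for stepsize $c$, no choice of the metrics gives a local linear rate below $(1-c\lh)/(1+c\lh)$; for variable parameters, finitely many stepsize values have to be excluded. If there is one block and $c\lh\le1$, then an explicit constant metric attains this bound. The formula remains exact, with a reduced Hessian, for nondegenerate composite problems whose second block is polyhedral and carries no proximal term, such as support vector machines. For one-block quadratic problems with $c\lambda_{\max}\le1/2$, the best constant metric reaches accuracy $\varepsilon$ in the energy norm after a number of iterations of exact order $1/(c\lambda_{\min})+\log(1/\varepsilon)/(c\lh)$, against $\log(1/\varepsilon)/(c\lambda_{\min})$ for AMA.\vspace{1ex}

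\noindent\textbf{Key Words.} Proximal AMA, variable metrics, lower bounds, linear convergence, harmonic mean, indefinite inner product\vspace{1ex}

\noindent\textbf{AMS subject classification.} 65K05, 90C25, 65F10, 47B50

\section{Introduction and preliminaries}

Tseng's Alternating Minimization Algorithm \cite{tseng} solves problems of the form
\begin{equation}\label{P}
\min_{x\in\R^n,\,z\in\R^m} f(x)+g(z)\qquad\text{s.t.}\quad Ax+Bz=b,
\end{equation}
where $f$ and $g$ are proper, convex and lower semicontinuous, $f$ is $\gamma$-strongly convex, $A\in\R^{r\times n}$, $B\in\R^{r\times m}$ and $b\in\R^r$. The Lagrangian of \eqref{P} is $f(x)+g(z)+\langle p,b-Ax-Bz\rangle$. Pong \cite{pong} added a proximal term to the second subproblem of AMA. Bitterlich, Bo\c{t}, Csetnek and Wanka \cite{bbcw} allowed variable metrics in both subproblems. They also admit two explicitly evaluated smooth summands, which we set to zero, as in their experiments.

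\begin{algorithm}[Proximal AMA]\label{alg}
Take symmetric matrices $M_1^k,M_2^k\succeq0$, stepsizes $c_k>0$ and a point $u^0=(x^0,z^0,p^0)$. For $k\ge0$ compute $u^{k+1}=(x^{k+1},z^{k+1},p^{k+1})$ by
\begin{align*}
x^{k+1}&=\argmin_x\Big\{f(x)-\langle p^k,Ax\rangle+\tfrac12\|x-x^k\|^2_{M_1^k}\Big\},\\
z^{k+1}&\in\argmin_z\Big\{g(z)-\langle p^k,Bz\rangle+\tfrac{c_k}2\|Ax^{k+1}+Bz-b\|^2+\tfrac12\|z-z^k\|^2_{M_2^k}\Big\},\\
p^{k+1}&=p^k+c_k(b-Ax^{k+1}-Bz^{k+1}).
\end{align*}
\end{algorithm}

AMA is the case $M_1^k=0$, $M_2^k=0$. In our setting, the main result of \cite{bbcw} is the following.

\begin{theorem}\label{th:bbcw}
Let $A\neq0$ and let a saddle point exist. Suppose that $M_i^k\succeq M_i^{k+1}$ for $i=1,2$ and all $k$, and that $(c_k)_{k\ge0}$ is nonincreasing and lies in a compact subset of $(0,2\gamma/\|A\|^2)$. If $B$ is injective or the $M_2^k$ are uniformly positive definite, then $(u^k)_{k\ge0}$ converges to a saddle point.
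\end{theorem}

The matrix $M_2^k$ serves to simplify the second subproblem. The role of $M_1^k$ is less clear. In the support vector machine experiment of \cite{bbcw}, a multiple of the Hessian of $f$ was used as $M_1^k$ at an unchanged stepsize. It lowered the iteration count from $474$ to $416$ in one instance and from $11368$ to $10940$ in another. The first open question of \cite{bbcw} concerns convergence rates and the influence of the metrics on them. Oracle lower bounds do not answer it, because a metric may encode full knowledge of the problem.

We measure speed by the \emph{local rate} $\varrho$ at a saddle point $u^*=(x^*,z^*,p^*)$. This is the infimum of all $q>0$ for which there are a neighbourhood of $u^*$ and a constant $C$ such that every run started in this neighbourhood satisfies $\|u^k-u^*\|\le Cq^k$ for all $k\geq0$. We speak of the \emph{one-block case} if $z$, $g$ and $B$ are absent.

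Suppose that the constraints are linearly independent and that $f,g$ are $C^2$ near the solution with positive definite Hessians. Let $\lambda_1\le\dots\le\lambda_r$ be the eigenvalues of the dual Hessian and $\lh$ their harmonic mean. We prove the following.
\begin{itemize}
\item For all nonincreasing metrics and all stepsizes $c_k\to c>0$,
\[
\varrho\ \ge\ \frac{1-c\lh}{1+c\lh}
\]
(Theorem \ref{th:lower}). If the parameters are not constant, finitely many stepsize values must be avoided.
\item In the one-block case with $c\lh\le1$, a constant metric gives equality (Theorem \ref{th:sharp}). For small $c$ the rate of AMA is $1-c\lambda_1$. So the largest factor by which proximal terms multiply $-\log\varrho$ tends, as $c\to0$, to $2\lh/\lambda_1\in[2,2r]$.
\item For one-block quadratic problems with $c\lambda_r\le1/2$, we determine the iteration count of the best constant metric up to an absolute factor (Theorem \ref{th:count}). In particular, the faster rate does not have to be paid for by a long transient.
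\item For nondegenerate support vector machines, the metrics used in \cite{bbcw} gain at most a factor $2$, and the best metric $M_1$ is again described by a harmonic mean (Section \ref{sec:svm}).
\end{itemize}

The closest earlier result that we know is due to Bai, Parlett and Wang \cite{bpw}. For a one-block quadratic problem and $M_1=\tau\nabla^2f$, Algorithm \ref{alg} is their generalized SOR method. Its optimal rate is $(1-c\lambda_1)/(1+c\lambda_1)$, reached at $c=(\lambda_1\lambda_r)^{-1/2}$. We optimize over all metrics in place of a single scalar, and this replaces $\lambda_1$ by $\lh$. Metric selection for ADMM, studied by Giselsson and Boyd \cite{gb}, preconditions the constraints and leads to condition numbers.

That a trace can limit the best decay rate is known for nonreversible diffusions \cite{hhs,lnp}, where the arithmetic mean appears. We borrow from these works the use of a basis in which a matrix has constant diagonal. Related spectral design problems for damped oscillators are treated in \cite{fl,ves}. In our problem the plain trace argument gives a bound that deteriorates with $n+m$. We remove this dependence by passing to an invariant subspace in an indefinite inner product, a technique which Krein and Langer \cite{kl} used for quadratic pencils.

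We close this section with some notation. We write $\|x\|_M^2=\langle x,Mx\rangle$, $\succeq$ for the Loewner order, $\spr$ for the spectral radius and $Z^*$ for the conjugate transpose of a matrix $Z$. We need Pontryagin's invariant subspace theorem in finite dimensions (see \cite[Section 5.12]{glr}).

\begin{theorem}\label{th:pont}
Let $J$ be an invertible Hermitian matrix with exactly $r$ negative eigenvalues, counted with multiplicity, and let $J\mathcal T$ be Hermitian. Then $\mathcal T$ has a complex $r$-dimensional invariant subspace on which $\langle Ju,u\rangle\le0$.
\end{theorem}

\section{The best linear rate of Proximal AMA}

\begin{problem}\label{prob}
In \eqref{P}, let $[A\ B]$ have rank $r\ge1$ and let $u^*$ be a saddle point. Assume that $f$ and $g$ are $C^2$ near $x^*$ and $z^*$, and that $Q:=\nabla^2f(x^*)$ and $R:=\nabla^2g(z^*)$ are positive definite. The dual Hessian
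\[
S:=AQ^{-1}A^T+BR^{-1}B^T
\]
has eigenvalues $0<\lambda_1\le\dots\le\lambda_r$, and we set $\lh:=r/\tr S^{-1}$.
\end{problem}

Let the columns of $V_k$ form a basis of $\ker M_1^k$ and put $P_k:=V_k(V_k^TQV_k)^{-1}V_k^T$, with $P_k:=0$ if the kernel is trivial. We call the parameters of Algorithm \ref{alg} \emph{admissible with limit stepsize} $c$ if
\begin{enumerate}
\item[(A1)] $M_i^k\succeq M_i^{k+1}\succeq0$ for $i=1,2$ and all $k$, and $c_k\to c>0$;
\item[(A2)] the parameters do not depend on $k$, or $I-c_kAP_kA^T$ is invertible for all $k$.
\end{enumerate}

\begin{remark}\upshape
Condition (A1) follows from the hypotheses of Theorem \ref{th:bbcw} and puts no upper bound on the stepsizes. Since $P_k\preceq Q^{-1}\preceq\gamma^{-1}I$, condition (A2) holds if for each $k$ we have $M_1^k\succ0$ or $c_k\|A\|^2<\gamma$. The kernels of the $M_1^k$ are nested, so $P_k$ takes finitely many values. Hence, for given metrics, (A2) excludes only finitely many stepsize values.
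\end{remark}

\begin{theorem}\label{th:lower}
In the setting of Problem \ref{prob}, all admissible parameters with limit stepsize $c$ satisfy
\[
\varrho\ \ge\ \frac{1-c\lh}{1+c\lh}.
\]
\end{theorem}

We prepare the proof by linearizing the method. Replace $x$, $z$, $p$ by $Q^{1/2}(x-x^*)$, $R^{1/2}(z-z^*)$, $p-p^*$, and transform $A$, $B$ and the metrics accordingly. This preserves $S$, $\varrho$ and admissibility. So in the proofs we assume
\[
u^*=0,\qquad Q=I,\qquad R=I.
\]
Then $P_k$ is the orthogonal projection onto $\ker M_1^k$.

The Jacobian of the optimality conditions of the two subproblems with respect to $(x^{k+1},z^{k+1})$ is block triangular. At $u^*$ its diagonal blocks are $I+M_1^k$ and $I+c_kB^TB+M_2^k$, which are positive definite. By the implicit function theorem and convexity, near $u^*$ the point $u^{k+1}$ is unique and is a $C^1$ function of $u^k$ and the parameters. By (A1) the parameters converge to some $(M_1,M_2,c)$, so together with their limit they form a compact set. Therefore
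\begin{equation}\label{lin}
u^{k+1}=T_ku^k+o(\|u^k\|)\quad\text{uniformly in }k,\qquad T_k\to T.
\end{equation}
Here $T:(x,z,p)\mapsto(x^+,z^+,p^+)$ is defined by
\begin{equation}\label{T}
\begin{gathered}
(I+M_1)x^+=A^Tp+M_1x,\qquad (I+M_2)z^+=B^Tp^++M_2z,\\
p^+=p-c(Ax^++Bz^+),
\end{gathered}
\end{equation}
and $T_k$ is defined in the same way from $(M_1^k,M_2^k,c_k)$.

The main step is the next inequality, in which the size of $W$ plays no role.

\begin{lemma}\label{lem:trace}
Let $W$ and $\Theta$ be real symmetric matrices with $W\succeq-I$ and $\Theta\in\R^{r\times r}$, let $F$ be real, and let $\alpha\ge0$. If all eigenvalues of
\[
\mathcal T=\begin{pmatrix}W&F\\-F^T&\Theta\end{pmatrix}
\]
have real part at most $\alpha$, then $\tr\Theta\le r(2\alpha+1)$.
\end{lemma}

\begin{proof}
For $J=\diag(I,-I_r)$ the matrix $J\mathcal T$ is symmetric. Theorem \ref{th:pont} gives an $r$-dimensional invariant subspace whose elements $(y,q)$ satisfy $\|y\|\le\|q\|$. Such a subspace has the form $\{(Zq,q):q\in\mathbb C^r\}$ with $\|Z\|\le1$. Invariance means that
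\[
WZ+F=ZX,\qquad \Theta-F^TZ=X
\]
for an $r\times r$ matrix $X$ whose eigenvalues are eigenvalues of $\mathcal T$. The first equation gives $F^T=X^*Z^*-Z^*W$. With $G:=I-Z^*Z$, the second one becomes
\[
\Theta+Z^*WZ=X+X^*-X^*G.
\]
Hence $X^*G$ is Hermitian and equals $GX$. Put $Y:=\alpha I-X$. Then $GY$ is Hermitian, the eigenvalues of $Y$ have nonnegative real parts, and
\begin{equation}\label{trid}
\tr\Theta+\tr(Z^*WZ)=\alpha(2r-\tr G)-\re\tr\big((2I-G)Y\big).
\end{equation}

We claim that $\re\tr((2I-G)Y)\ge0$. Choose an orthonormal basis in which $G=\diag(0,G_1)$, where $G_1$ is diagonal with entries $g_i\in(0,1]$; either block may be empty. Since $GY$ is Hermitian, in this basis
\[
Y=\begin{pmatrix}Y_0&*\\0&Y_1\end{pmatrix}\qquad\text{with }G_1Y_1\text{ Hermitian}.
\]
The eigenvalues of $Y_0$ and $Y_1$ are eigenvalues of $Y$. Thus $\re\tr Y_0\ge0$, and the Hermitian matrix $G_1^{1/2}Y_1G_1^{-1/2}$ is positive semidefinite. The latter has the same diagonal as $Y_1$. Consequently
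\[
\re\tr\big((2I-G)Y\big)=2\re\tr Y_0+\sum_i(2-g_i)(Y_1)_{ii}\ge0.
\]
Finally, $\tr G\ge0$ and $\tr(Z^*WZ)\ge-\tr(Z^*Z)\ge-r$. Now \eqref{trid} yields the statement.
\end{proof}

\begin{lemma}\label{lem:spr}
For all $M_1,M_2\succeq0$ and $c>0$ we have $\spr(T)\ge(1-c\lh)/(1+c\lh)$.
\end{lemma}

\begin{proof}
We may assume that $\rho:=\spr(T)<1$. Put
\[
E=[A\ B],\quad M=\diag(M_1,M_2),\quad\Pi=\diag(I_n,0),\quad H=(M+\Pi)^{1/2}.
\]
Then $S=EE^T$, and $H$ commutes with $\Pi$. Consider the matrix $\mathcal T$ of Lemma \ref{lem:trace} with
\[
W=H(I-E^TS^{-1}E)H-\Pi,\qquad F=c^{-1/2}HE^TS^{-1},\qquad\Theta=(cS)^{-1}.
\]
Since $E^TS^{-1}E$ is an orthogonal projection, $W\succeq-I$.

Let $\mathcal T(y,q)=t(y,q)$ with $(y,q)\ne0$ and $\re t>0$. Define
\[
p=S^{-1}(c^{-1/2}q-EHy),\qquad v=Hy+E^Tp.
\]
Then $Ev=c^{-1/2}q$, and the two rows of the eigenvalue equation read
\[
(tI+\Pi)y=Hv,\qquad tq=c^{-1/2}p.
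\]
In particular $(v,p)\neq0$. Multiplying the first row by $H$ and substituting $Hy=v-E^Tp$, we arrive at
\[
(tI-M)v=(tI+\Pi)E^Tp,\qquad ctEv=p.
\]
For $v=(x,z)$ and $\zeta=t/(1+t)$, these are the equations \eqref{T} with $(x^+,z^+,p^+)=\zeta(x,z,p)$, multiplied by $1+t$. So $\zeta$ is an eigenvalue of $T$, and
\[
|t|=\frac{|\zeta|}{|1-\zeta|}\le\alpha:=\frac{\rho}{1-\rho}.
\]
Thus every eigenvalue of $\mathcal T$ has real part at most $\alpha$. Lemma \ref{lem:trace} gives $1/(c\lh)\le2\alpha+1=(1+\rho)/(1-\rho)$, which is the claim.
\end{proof}

\begin{lemma}\label{lem:cone}
For admissible parameters, $\varrho\ge\min\{1,\spr(T)\}$. If the parameters are constant and $\spr(T)<1$, then $\varrho=\spr(T)$.
\end{lemma}

\begin{proof}
We first show that, if the second alternative in (A2) holds, then
\begin{equation}\label{range}
\ran(T_k\cdots T_0)=\ran T_k\qquad\forall k\ge0.
\end{equation}
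Fix $k$ and $\bar u=(\bar x,\bar z,\bar p)$, and let $P_k'$ be the orthogonal projection onto $\ker M_2^k$. Define $z^+$, $p$ and $x^+$, in this order, by
\begin{gather*}
z^+=(I-P_k')\bar z+P_k'B^T\bar p,\qquad
(I-c_kAP_kA^T)p=\bar p+c_kA(I-P_k)\bar x+c_kBz^+,\\
x^+=(I-P_k)\bar x+P_kA^Tp.
\end{gather*}
Then $\bar p=p-c_k(Ax^++Bz^+)$. Moreover, $(I+M_1^k)x^+-A^Tp\in\ran M_1^k$ and $(I+M_2^k)z^+-B^T\bar p\in\ran M_2^k$. By \eqref{T} there is a point $u=(x,z,p)$ with $T_ku=(x^+,z^+,\bar p)$. The difference $T_ku-\bar u$ lies in $\ker M_1^k\times\ker M_2^k\times\{0\}$, which by (A1) is contained in $\ker T_{k+1}$. Hence $\ran(T_{k+1}T_k)=\ran T_{k+1}$, and \eqref{range} follows by induction.

The rest is a standard cone argument. Let $\rho=\spr(T)$ and suppose that $\varrho<q<\min\{1,\rho\}$. Split the space as $\mathcal U\oplus\mathcal V$, where $\mathcal U$ and $\mathcal V$ are the real spectral subspaces of $T$ for the eigenvalues of modulus equal to $\rho$ and less than $\rho$. Choose $\eta>0$ such that $\rho-4\eta$ exceeds both $q$ and $\spr(T|_{\mathcal V})$. There are norms with
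\[
\|Tv\|\ge(\rho-\eta)\|v\|\ \text{ on }\mathcal U,\qquad\|Tv\|\le(\rho-4\eta)\|v\|\ \text{ on }\mathcal V.
\]
We use $\|u\|=\max\{\|u_{\mathcal U}\|,\|u_{\mathcal V}\|\}$ and the open cone $\mathcal C=\{u:\|u_{\mathcal V}\|<\|u_{\mathcal U}\|\}$. If $u\in\mathcal C$ and $\|u'-Tu\|\le\eta\|u\|$, then
\begin{equation}\label{cone}
u'\in\mathcal C\qquad\text{and}\qquad\|u'\|\ge(\rho-2\eta)\|u\|.
\end{equation}

All runs started near $0$ satisfy $\|u^k\|\le Cq^k$. By \eqref{lin} there is an index $j$ such that $\|T_j-T\|\le\eta$ and, for all these runs, $\|u^{k+1}-Tu^k\|\le\eta\|u^k\|$ for $k\ge j$. Take $0\ne v\in\mathcal U$. By \eqref{cone}, $T_jv\in\mathcal C$. Hence $T_j\cdots T_0w\in\mathcal C$ for some $w$: use \eqref{range}, or take $w=v$ if the parameters are constant. For small $s>0$, the run started at $sw$ satisfies $u^{j+1}=sT_j\cdots T_0w+o(s)\in\mathcal C$. By \eqref{cone},
\[
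\|u^k\|\ge(\rho-2\eta)^{k-j-1}\|u^{j+1}\|>0\qquad\forall k>j,
\]
which contradicts $\rho-2\eta>q$.

If the parameters are constant and $\rho<q<1$, choose a norm in which $\|T\|<q$. Then \eqref{lin} gives $\|u^{k+1}\|\le q\|u^k\|$ near $0$, so $\varrho\le q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
The asserted bound is less than $1$, so it follows from Lemmas \ref{lem:spr} and \ref{lem:cone}.
\end{proof}

We now construct a metric which attains the bound. Every symmetric matrix $D\in\R^{s\times s}$ has constant diagonal in some orthonormal basis. Indeed, some unit vector $e$ satisfies $\langle e,De\rangle=\tr D/s$, and one continues by induction on $e^\perp$. Take in this basis the strictly upper triangular part of $D$ plus half of its diagonal, as in symmetric SOR. The result is a real matrix $X$ such that
\begin{equation}\label{X}
X+X^T=D\qquad\text{and the only eigenvalue of $X$ is }\ \frac{\tr D}{2s}.
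\end{equation}

\begin{theorem}\label{th:sharp}
Consider Problem \ref{prob} in the one-block case, and let $0<c\le1/\lh$. Let $X$ satisfy \eqref{X} for $D=(cS)^{-1}-I$. Then the constant parameters $c_k=c$ and
\begin{equation}\label{Mopt}
M_1^k=cA^TX^TXA
\end{equation}
give $\varrho=(1-c\lh)/(1+c\lh)$. Hence this number is the minimum of $\varrho$ over all admissible parameters with limit stepsize $c$.
\end{theorem}

\begin{proof}
Formula \eqref{Mopt} is unaffected by the normalization $Q=I$. Put $w=-cAx$ and $w^+=-cAx^+$. The first equation in \eqref{T} becomes
\begin{equation}\label{xplus}
x^+=A^T\big(p+X^TX(w^+-w)\big).
\end{equation}
Applying $S^{-1}A$ and using $p^+=p+w^+$, we obtain
\begin{equation}\label{osc}
X^TX(w^+-w)+Dw^++p^+=0,\qquad p^+-p=w^+.
\end{equation}
Let $\zeta\ne0$ be an eigenvalue of $T$ with eigenvector $(x,p)$, and let $\omega=1-1/\zeta$. The second equation in \eqref{osc} gives $w=\omega p$. So $p\ne0$, since otherwise \eqref{xplus} would give $x=0$. The first equation in \eqref{osc} gives
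\[
0=(\omega^2X^TX+\omega D+I)p=(I+\omega X^T)(I+\omega X)p.
\]
The only eigenvalue of $X$ is $\alpha=\frac12\big(\frac1{c\lh}-1\big)\ge0$. Therefore $1+\omega\alpha=0$, that is,
\[
\zeta=\frac{\alpha}{1+\alpha}=\frac{1-c\lh}{1+c\lh}.
\]
Lemma \ref{lem:cone} and Theorem \ref{th:lower} complete the proof.
\end{proof}

\begin{remark}\upshape
Neither (A2) nor the monotonicity in (A1) can be removed from Theorem \ref{th:lower}. In both examples below there is one block, $f=\frac12\|\cdot\|^2$ and $b=0$.

(a) Let $AA^T=\diag(3/5,1)$, $M_1^k=0$, $c_0=5/3$ and $c_k=1$ for $k\ge1$. Every run reaches the solution in three steps, although $c\lh=3/4$.

(b) Let $n=r=1$, $A=1$ and $c_k=c<1$. Take $M_1^0=0$, so that all later iterates are proportional to $p^0$, and let $p^0=1$. Continue with a constant metric $\mu>(1-c)^2/(4c)$. The iteration matrix then has nonreal eigenvalues, so there is a first $k\geq1$ with $p^{k+1}\le0<p^k$. The metric $0$ in this step would give $p^{k+1}=(1-c)p^k>0$. Hence some $M_1^k\in(0,\mu]$ gives $p^{k+1}=0$. With zero metrics afterwards, every run terminates.
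\end{remark}

\section{The best iteration count}\label{sec:count}

The iteration matrix in Theorem \ref{th:sharp} is in general far from diagonalizable, so its spectral radius could be misleading at a fixed accuracy. In this section we count iterations. We consider Problem \ref{prob} in the one-block case with quadratic $f$, so that the iteration is given exactly by \eqref{T}. For a stepsize $c>0$ we put
\[
\theta_i:=\frac1{c\lambda_i},\qquad\bar\theta:=\frac1r\sum_{i=1}^r\theta_i=\frac1{c\lh}.
\]
We measure the error by the energy
\[
\mathcal E_k:=\|p^k-p^*\|^2+c_k\|x^k-x^*\|^2_{M_1^k}.
\]
The first result shows that about $2\theta_1$ iterations are unavoidable for high accuracy, even with variable metrics and with $x^0=x^*$.

\begin{proposition}\label{prop:wait}
Let $(M_1^k)_{k\ge0}$ and $(c_k)_{k\ge0}$ be nonincreasing, with $c_0=c<2/\lambda_r$. Start at $x^0=x^*$ and $p^0=p^*+e$, where $e$ is a unit eigenvector of $S$ for $\lambda_1$. Then
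\[
\|p^N-p^*\|\ \ge\ \frac{2\theta_1-1-N}{2\theta_1-1+N}\qquad\forall N\ge1.
\]
\end{proposition}

\begin{proof}
We use the normalization $u^*=0$, $Q=I$. Expand $\|p^k-c_kAx^{k+1}\|^2$ and insert $A^Tp^k=x^{k+1}+M_1^k(x^{k+1}-x^k)$. The inequality $2\langle M(x'-x),x'\rangle\ge\|x'\|_M^2-\|x\|_M^2$ and the monotonicity of the parameters give
\begin{equation}\label{energy}
\mathcal E_{k+1}\le\mathcal E_k-c_k\big\langle x^{k+1},(2I-c_kA^TA)x^{k+1}\big\rangle.
\end{equation}
The vector $a=A^Te$ satisfies $\|a\|^2=\lambda_1$ and $A^TAa=\lambda_1a$. Since $2I-c_kA^TA\succeq0$, the subtracted term is at least
\[
\frac{c_k(2-c_k\lambda_1)}{\lambda_1}\langle a,x^{k+1}\rangle^2\ \ge\ (2\theta_1-1)(\pi_k-\pi_{k+1})^2,
\]
where $\pi_k:=\langle e,p^k\rangle$ and $\pi_k-\pi_{k+1}=c_k\langle a,x^{k+1}\rangle$. We sum over $k<N$ and use $\mathcal E_0=\pi_0=1$, $\mathcal E_N\ge\pi_N^2$ and the Cauchy--Schwarz inequality:
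\[
\frac{2\theta_1-1}{N}(1-\pi_N)^2\le1-\pi_N^2.
\]
If $\pi_N\geq1$ there is nothing to prove. Otherwise, divide by $1-\pi_N$ and solve for $\pi_N$.
\end{proof}

Let $\ell\ge1$ be an integer. We denote by $N_*(\ell)$ the least $N$ for which some constant metric $M_1\succeq0$, used with the constant stepsize $c$, guarantees $\mathcal E_N\le e^{-2\ell}\mathcal E_0$ for every starting point. The metric may depend on $\ell$. For $c\lambda_r<1$, inequality \eqref{energy} shows that the energy also controls the primal error, namely $c\|x^{N+1}-x^*\|_Q^2\le\mathcal E_N$. In the same range, AMA needs $\lceil-\ell/\log(1-1/\theta_1)\rceil$ iterations, which is about $\theta_1\ell$ for large $\theta_1$.

\begin{theorem}\label{th:count}
In the one-block quadratic case, let $c\lambda_r<1$. Then:
\begin{enumerate}
\item[(i)] $N_*(\ell)\ge\max\Big\{(2\theta_1-1)\tanh\frac\ell2,\ \ \ell\Big/\log\frac{\bar\theta+1}{\bar\theta-1}\Big\}$;
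\item[(ii)] $N_*(\ell)\le4\theta_1+7\bar\theta\ell$;
\item[(iii)] for each $\eta>0$ there is a $C_\eta$, depending only on $\eta$, with $N_*(\ell)\le(2+\eta)\theta_1+C_\eta\bar\theta\ell$.
\end{enumerate}
In particular, if $c\lambda_r\le1/2$, then
\[
\frac14\left(\frac1{c\lambda_1}+\frac{\ell}{c\lh}\right)\le N_*(\ell)\le7\left(\frac1{c\lambda_1}+\frac{\ell}{c\lh}\right).
\]
\end{theorem}

\begin{proof}
The first bound in (i) follows from Proposition \ref{prop:wait}. For the second, take an eigenvector of $T$ for an eigenvalue of modulus $\spr(T)$, which is positive by Lemma \ref{lem:spr}. Its energy is positive, because $T$ annihilates all vectors of zero energy. Applying $\mathcal E_N\le e^{-2\ell}\mathcal E_0$ to its real and imaginary parts gives $\spr(T)^N\le e^{-\ell}$. It remains to use Lemma \ref{lem:spr} again.

For the upper bounds, partition $\{1,\dots,r\}$ into classes, to be chosen below. This splits $\R^r$ into orthogonal sums of eigenlines of $S$. On each summand apply \eqref{X} to the restriction of $D=(cS)^{-1}-I\succ0$. Let $X$ be the direct sum of the resulting matrices and define $M_1$ by \eqref{Mopt}. The recursion \eqref{osc} and the energy $\|p\|^2+\|Xw\|^2$ then split along the classes.

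We start by estimating the decay on one class. Let it have $s$ elements and let $\vartheta>1$ be the mean of its $\theta_i$. On this class the only eigenvalue of $X$ is $\alpha=(\vartheta-1)/2>0$. In the variables $(y,p)$ with $y=Xw$, the energy is the squared Euclidean norm, and \eqref{osc} reads
\[
(y^+,p^+)=(I+\Lambda)^{-1}(y,p),\qquad
\Lambda=\begin{pmatrix}X^{-T}DX^{-1}&X^{-T}\\-X^{-1}&0\end{pmatrix}.
\]
We have $\Lambda+\Lambda^T\succeq0$. By the computation in the proof of Theorem \ref{th:sharp}, the only eigenvalue of $(I+\Lambda)^{-1}$ is $\alpha/(1+\alpha)$, so the only eigenvalue of $\Lambda$ is $1/\alpha$. Hence $V=(\alpha\Lambda-I)(\alpha\Lambda+I)^{-1}$ satisfies $\|V\|\le1$ and $V^{2s}=0$. Furthermore,
\[
(I+\Lambda)^{-1}=\phi(V),\qquad\phi(v):=\Big(1+\frac{1+v}{\alpha(1-v)}\Big)^{-1},
\]
and $\phi$ is holomorphic in the unit disc.

Fix $h\in(0,1/2]$ and put $\delta=(1-h)/(1+h)$. For $|v|=\delta$ we have $\re\frac{1+v}{1-v}\ge h$. With $\log(1+t)\ge2t/(2+t)$ for $t\geq0$, this gives
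\[
|\phi(v)|\le(1+h/\alpha)^{-1}\le e^{-2h/(2\alpha+h)}\le e^{-2h/\vartheta}.
\]
Only the first $2s$ Taylor coefficients of $\phi^N$ contribute to $\phi(V)^N$. By Cauchy's estimates,
\[
\|(I+\Lambda)^{-N}\|\le e^{-2hN/\vartheta}\sum_{j=0}^{2s-1}\delta^{-j}\le\frac1{2h}\,\delta^{-2s}e^{-2hN/\vartheta}.
\]
Since $\ell\ge1$, the right-hand side is at most $e^{-\ell}$ whenever
\begin{equation}\label{oneclass}
N\ge\vartheta(\kappa_1s+\kappa_2\ell),\qquad
\kappa_1:=\frac1h\log\frac{1+h}{1-h},\quad\kappa_2:=\frac{1-\log(2h)}{2h}.
\end{equation}

Now we choose the classes. Fix an integer $\nu\ge1$. If $r<\nu\ell$, take a single class. Then $\vartheta=\bar\theta$, and the threshold in \eqref{oneclass} is at most $(\kappa_1+\kappa_2/\nu)\nu\ell\bar\theta$.

If $r\ge\nu\ell$, put $j_0=\lfloor r/(\nu\ell)\rfloor$ and take the residue classes modulo $j_0$. Each has $s\ge\nu\ell$ elements. Recall that $\theta_1\ge\dots\ge\theta_r$. The first member of a class is at most $\theta_1$. Each further member $\theta_i$ is at most the mean of $\theta_{i-j_0},\dots,\theta_{i-1}$, and these windows are disjoint. Therefore
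\[
s\vartheta\le\theta_1+\frac{r\bar\theta}{j_0}\le\theta_1+2\nu\ell\bar\theta.
\]
Since $\ell\le s/\nu$, the threshold in \eqref{oneclass} is at most $(\kappa_1+\kappa_2/\nu)s\vartheta$. In both cases we conclude that
\[
N_*(\ell)\le(\kappa_1+\kappa_2/\nu)(\theta_1+2\nu\ell\bar\theta)+1.
\]
For $h=1/2$ and $\nu=1$ the first factor is $2\log3+1<3.2$. As $\theta_1,\bar\theta>1$, this proves (ii). Since $\kappa_1\to2$ as $h\to0$, choosing first $h$ small and then $\nu$ large proves (iii).

Finally, if $c\lambda_r\le1/2$, then $\theta_1,\bar\theta\ge2$ and $\log\frac{\bar\theta+1}{\bar\theta-1}\le2\log3/\bar\theta$. So (i) gives $N_*(\ell)\ge\frac23\theta_1$ and $N_*(\ell)\ge\frac25\bar\theta\ell$, which imply the last statement.
\end{proof}

Both bounds in (i) are asymptotically exact. For a fixed problem and $\ell\to\infty$, the second one is attained by the metric of Theorem \ref{th:sharp}. If $\ell\to\infty$ and $\ell\lambda_1/\lh\to0$ along a family of problems, then (i) and (iii) give
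\[
N_*(\ell)=\frac{2+o(1)}{c\lambda_1}.
\]
In this regime the leading term of the iteration count does not depend on the accuracy.

\section{Two applications}

\subsection{Quadratic flows on grids}

Fix $d\ge1$, let $L\ge2$, and consider the grid $\{0,\dots,L+1\}^d$. We minimize $\frac12\|x\|^2$ over the flows $x$ on its edges, subject to prescribed divergences $Ax=b$ at the $L^d$ interior nodes. Then $S=AA^T$ is the Dirichlet Laplacian, with eigenvalues
\[
4\sum_{i=1}^d\sin^2\frac{\pi j_i}{2L+2}\asymp\frac{|j|^2}{L^2},\qquad j\in\{1,\dots,L\}^d.
\]
Here and below, the constants in $\asymp$ depend only on $d$. Thus $\lambda_1\asymp L^{-2}$ and $1/\lh\asymp L^{2-d}\sum_j|j|^{-2}$. The stepsize $c=1/(8d)$ lies in the range of Theorem \ref{th:bbcw} and satisfies $c\lambda_r<1/2$. Theorems \ref{th:sharp} and \ref{th:count} give the exact orders in Table \ref{tab}. For $d\ge3$ the best linear rate stays bounded away from $1$ as the grid grows, but no constant metric removes the initial phase of order $L^2$.

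\begin{table}[ht]
\centering
\begin{tabular}{lll}
\toprule
Method & $1-\varrho$ & Iterations for accuracy $e^{-\ell}$\\
\midrule
AMA, any $d$ & $L^{-2}$ & $L^2\ell$\\
Best metric, $d=1$ & $L^{-1}$ & $L^2+L\ell$\\
Best metric, $d=2$ & $1/\log L$ & $L^2+\ell\log L$\\
Best metric, $d\ge3$ & $1$ & $L^2+\ell$\\
\bottomrule
\end{tabular}
\caption{Proved orders of magnitude for the grid problem. The metric is optimized separately in each column.}\label{tab}
\end{table}

\subsection{Polyhedral losses and support vector machines}\label{sec:svm}

Consider \eqref{P} with $B=-I$, $b=0$ and polyhedral $g$, and take $M_2^k=0$. Let $f$ be $C^2$ near $x^*$, with Hessian $Q$ at $x^*$. Put $\mathcal D=\partial g(z^*)$, and let the $s\ge1$ columns of $U$ form an orthonormal basis of the linear subspace parallel to $\mathcal D$. We assume the nondegeneracy conditions
\begin{equation}\label{nd}
-p^*\in\ri\mathcal D,\qquad\operatorname{rank}(U^TA)=s.
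\end{equation}
In this subsection $\lambda_1$ and $\lh$ refer to the reduced Hessian $U^TAQ^{-1}A^TU$, and (A2) is understood with $U^TA$ in place of $A$.

\begin{corollary}\label{cor}
Under these assumptions, let $0<c\le1/\lh$. The minimum of $\varrho$ over all admissible $(M_1^k,c_k)_{k\ge0}$ with limit stepsize $c$ equals $(1-c\lh)/(1+c\lh)$. It is attained by constant parameters.
\end{corollary}

\begin{proof}
Since $g$ is polyhedral, $g(z^*+v)=g(z^*)+\sup_{y\in\mathcal D}\langle y,v\rangle$ for small $v$. Hence $\partial g(z^*+v)=\mathcal D$ for small $v$ with $U^Tv=0$. Put $\xi=p^k-p^*-c_kA(x^{k+1}-x^*)$. For $u^k$ in a neighbourhood $\mathcal W$ of $u^*$ that does not depend on $k$, we have
\[
p^{k+1}=p^*+UU^T\xi,\qquad z^{k+1}=z^*-c_k^{-1}(I-UU^T)\xi.
\]
Indeed, this pair satisfies the multiplier update. By \eqref{nd} it also satisfies the optimality condition $-p^{k+1}\in\partial g(z^{k+1})$ of the strongly convex $z$-subproblem.

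So $p^k-p^*\in\ran U$ after one step. Once this holds, and as long as the run stays in $\mathcal W$, the pair $(x^k,U^T(p^k-p^*))$ follows Algorithm \ref{alg} for the one-block problem
\begin{equation}\label{red}
\min_x\ f(x)-\langle p^*,Ax\rangle\qquad\text{s.t.}\quad U^TAx=U^TAx^*.
\end{equation}
If the local rate of either iteration is less than $1$, then its runs remain in any prescribed neighbourhood of the solution when started close enough. This follows from the geometric bound for large $k$ and from continuity for the finitely many other $k$.

Consequently, if $\varrho<1$, then the local rate for \eqref{red} is at most $\varrho$, as we see by starting with $p^0-p^*\in\ran U$. Conversely, if the parameters are constant and the rate for \eqref{red} is less than $1$, then $\varrho$ is at most this rate. The statement follows from Theorems \ref{th:lower} and \ref{th:sharp} applied to \eqref{red}.
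\end{proof}

The classification problem in \cite{bbcw} has a kernel matrix $K\succ0$, labels $Y_i\in\{-1,1\}$, and
\[
f(x)=\tfrac12\langle x,Kx\rangle,\qquad A=K,\qquad g(z)=C\sum_i\max\{1-Y_iz_i,0\}.
\]
Let $\mathcal I=\{i:Y_iz_i^*=1\}$ be nonempty. Condition \eqref{nd} is then strict complementarity, that is, $0<Y_ip_i^*<C$ for $i\in\mathcal I$. The reduced Hessian is the submatrix $K_{\mathcal I\mathcal I}$. Assume strict complementarity and take a constant stepsize with $c\|K\|\le1$. The latter follows from the bound in Theorem \ref{th:bbcw} if the condition number of $K$ is at least $2$. By the reduction to \eqref{red}, AMA has the local rate $1-c\lambda_1$.

The metrics used in \cite{bbcw} are $M_1^k=\tau_kK$ with $\tau_k>0$. Let $(\tau_k)_{k\geq0}$ be nonincreasing and let $e$ be an eigenvector of $K_{\mathcal I\mathcal I}$ for $\lambda_1$. The iteration for \eqref{red} leaves the plane $x-x^*=\xi Ue$, $U^T(p-p^*)=\pi e$ invariant, and acts on it by
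\[
\xi^{k+1}=\frac{\pi^k+\tau_k\xi^k}{1+\tau_k},\qquad\pi^{k+1}=\pi^k-c\lambda_1\xi^{k+1}.
\]
This is Algorithm \ref{alg} for minimizing $\frac{\lambda_1}2\xi^2$ subject to $\lambda_1\xi=0$, with the metrics $\tau_k\lambda_1$. Theorem \ref{th:lower} yields
\[
\varrho\ge\frac{1-c\lambda_1}{1+c\lambda_1}\ge(1-c\lambda_1)^2.
\]
So, however the $\tau_k$ are tuned, one such iteration is asymptotically worth at most two iterations of AMA. By Corollary \ref{cor}, general metrics replace $\lambda_1$ in the first fraction by the harmonic mean of the eigenvalues of $K_{\mathcal I\mathcal I}$, and no admissible choice does better.

\section{Conclusions and further research}

For the problems considered here, proximal terms can improve the linear rate of AMA at a given stepsize up to a limit set by the harmonic mean of the dual spectrum. In the one-block case, and in the nondegenerate polyhedral case with $M_2^k=0$, this limit is attained when $c\lh\le1$, and admissible variable metrics do no better than constant ones. The optimal metric is built from the inverse of the dual Hessian. It shows that the lower bound is sharp, and we do not propose it as a cheap preconditioner.

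The following questions remain open.

(1) Theorem \ref{th:lower} cannot be improved in terms of the spectrum of $S$ alone, but we have not determined the optimum for a given smooth problem with $B\ne0$. The explicitly evaluated smooth summands of \cite{bbcw}, and metrics or stepsizes that tend to infinity, are not covered either.

(2) The first lower bound in Theorem \ref{th:count}(i) holds for nonincreasing variable metrics, by Proposition \ref{prop:wait}. For these we have proved the second one only asymptotically and under (A2). Does it hold, up to an absolute factor, at every finite accuracy?

(3) How much of the factor $2\lh/\lambda_1$ can be obtained with diagonal or sparse metrics?

\end{document}
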